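\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{Loops and PSPACE-hardness of iterated best responses in a linear slowdown processor sharing system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the ordered best response algorithm of Ravner, Haviv and Vu for the game of timing arrivals to a processor sharing system with linear slowdown. They left open whether the algorithm has loops that are not caused by ties, and found it to be fast in experiments with moderate interaction. We present such a loop for two users and a steep slowdown. We then show that weak interaction gives no guarantee of speed or predictability. For any positive travel time penalty and any small enough slowdown there is a six-user game in which reaching a tolerance $\tau$ takes $\Omega(1/\tau)$ iterations from a suitable initial profile. Our main result is that approximating the limit of a given run within $N^{-4}$, where $N$ is the number of users, is PSPACE-hard. This holds for slowdown $\rho/N$ with any fixed rational $\rho\in(0,1)$ and any fixed positive rational travel time penalty, even if all best responses are unique and the run is guaranteed to converge to an equilibrium. The hardness concerns the equilibrium that the algorithm selects, and not the task of finding some equilibrium.
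\end{abstract}

\section{Introduction}\label{sec:intro}
When the equilibria of a congested system cannot be written down, a common remedy is to let the users revise their decisions one at a time until they settle. Ravner, Haviv and Vu took this approach in \cite{RHV} for a game in which $N$ users choose when to enter a road whose speed drops by $\alpha$ with every additional user. Their ordered best response algorithm needed at most nine iterations in their main experiments, and they concluded that it is efficient when interaction costs are not too high. It did not converge in two more congested examples. They also left open whether it can loop for any reason other than a tie between best responses.

This paper shows how little of the observed efficiency can be turned into a guarantee. In Section \ref{sec:two} we construct a two-user loop without ties for every $\alpha\in(\sqrt2-1,\frac12)$, the free flow speed being one. In Section \ref{sec:general} the travel time penalty is any fixed positive number and the interaction is arbitrarily weak. We first give a six-user game in which, from a suitable start, the algorithm needs $\Omega(1/\tau)$ iterations to meet a tolerance $\tau$. We then show that, again from a suitable start, it simulates any Boolean network using a linear number of users. Consequently, for rational data with $\alpha N$ equal to any constant in $(0,1)$, its limit is PSPACE-hard to approximate within $N^{-4}$, and so is its output under a tolerance of $2^{-N}$ (Theorem \ref{thm:main}). Unless $\mathrm P=\mathrm{PSPACE}$, no acceleration of the algorithm can reach the same equilibrium in polynomial time. The model is that of \cite{RHV}: users differ only in their desired departure times.

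Arrival time games originate with Vickrey \cite{V} and Glazer and Hassin \cite{GH}, and are surveyed by Haviv and Ravner in \cite{HR}. The dynamics of the linear slowdown system were worked out by Ravner and Nazarathy in \cite{RN}. Adjustment processes have mostly been studied for Vickrey's bottleneck. Instability results for its fluid version were obtained by Guo, Yang and Huang \cite{GYH}, by Iryo \cite{I}, and recently by Bar-Gera, Boyles and Ravner \cite{BBR}. For atomic users, Satsukawa, Wada and Iryo showed in \cite{SWI} that well chosen better responses lead to an approximate equilibrium. These works ask whether a process converges. Our main result concerns runs that do converge, and we know of no earlier hardness result for predicting them in an arrival time game.

The idea of proving an algorithm's output PSPACE-hard by making it simulate a computation comes from local search, see Papadimitriou, Sch\"affer and Yannakakis \cite{PSY}. It was applied to the Lemke--Howson algorithm by Goldberg, Papadimitriou and Savani \cite{GPS}, and to online gradient descent by Chatziafratis, Roughgarden and Wang \cite{CRW}. Closest to our setting are the hardness results and exponentially long best response sequences for congestion games of Fabrikant, Papadimitriou and Talwar \cite{FPT} and Ackermann, R\"oglin and V\"ocking \cite{ARV}. Those reductions design the resources and the strategy sets. Here there is one resource and one number to choose per user, so a different mechanism is needed. It is supplied by the very small kink in a user's cost at which the departure of a second user passes the arrival of a third.

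\section{Traffic model}\label{sec:model}
Users $1,\ldots,N$ each travel one unit of distance. When $q$ users are present they all move at speed $1-\alpha(q-1)$, where $\alpha>0$ and $\alpha(N-1)<1$. User $k$ arrives at $a_k$, departs at $d_k$, and pays
\[
c_k(\ba)=(d_k-d_k^*)^2+\gamma(d_k-a_k),
\]
where $d_1^*\le\cdots\le d_N^*$ and $\gamma\ge0$. All travel times lie in $[1,(1-\alpha(N-1))^{-1}]$. We write $\|\cdot\|$ for the maximum norm.

Users leave in their order of arrival, and each unit of time shared with another user reduces the distance covered by $\alpha$. Thus, as in \cite{RN}, an ordered profile satisfies
\begin{equation}\label{eq:dyn}
d_k=a_k+1+\alpha\sum_{l<k}(d_l-a_k)^++\alpha\sum_{l>k}(d_k-a_l)^+ .
\end{equation}
These equations determine $d_1,d_2,\ldots$ in turn as continuous piecewise-linear functions of $\ba$.

We will need their slopes. Let primes denote derivatives with respect to $a_k$, on an interval where the order of all arrivals and departures is fixed, and put
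\[
H=\{h<k:\ d_h>a_k\},\qquad v_h=1-\alpha\,|\{l>h:\ a_l<d_h\}|.
\]
Clearly $d_h'=0$ if $d_h<a_k$. For the other users, \eqref{eq:dyn} gives
\[
v_hd_h'=\alpha\sum_{l<h:\ d_l>a_h}d_l'+
\begin{cases}-\alpha,&h\in H,\\ 1-\alpha|H|,&h=k,\\ 0,&h>k.\end{cases}
\]
The users in $H$ all overlap, so by induction $d_h'=-\frac{\alpha}{v_h}\prod_{l\in H,\,l<h}(1+\frac{\alpha}{v_l})$ for $h\in H$. Summing these yields
\begin{equation}\label{eq:own}
d_k'=\frac{1}{v_k}\Big(1-\alpha|H|+\alpha-\alpha\prod_{h\in H}\Big(1+\frac{\alpha}{v_h}\Big)\Big).
\end{equation}
In particular, if $N\alpha$ is small then
\begin{equation}\label{eq:slopes}
d_h'=\begin{cases}-\alpha(1+O(N\alpha)),&h\in H,\\ 1+O(N\alpha),&h=k,\\ O(\alpha),&h>k.\end{cases}
\end{equation}
For the last case, note that $\sum_{l\le k}|d_l'|\le2$ and $|d_h'|\le2\alpha\sum_{l<h}|d_l'|$ for $h>k$, so the sum never exceeds $2(1+2\alpha)^N$.

\section{Ordered arrival game}\label{sec:game}
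The following two definitions are taken from \cite{RHV}, apart from the explicit tolerance.

\begin{definition}
A best response of user $k$ is a minimizer of $c_k$ over $a_k\in[a_{k-1},\infty)$, where $a_0=-\infty$. A Cournot Nash equilibrium (CNE) is an ordered profile in which every user plays a best response.
\end{definition}

\begin{definition}
The ordered best response algorithm starts from a given ordered profile. In one iteration, users $1,\ldots,N$ switch in this order to a best response to the current profile. With tolerance $\tau$, the algorithm stops after the first iteration in which nobody moves by more than $\tau$.
\end{definition}

The version in \cite{RHV} has $\tau=0$. By a \emph{run} we mean the infinite sequence of iterates. Every best response in our runs is unique, so no tie-breaking rule is needed.

\begin{remark}
A user who chooses $a_k>a_{k+1}$ may be understood either to overtake the later users or to force them to arrive together with him. All of our results hold under both conventions.
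\end{remark}

\section{Two-user game}\label{sec:two}
Let $N=2$, $\alpha<\frac12$, $\theta=\frac12-\alpha$ and $\bd^*=(0,1-\theta)$. Write $a_1=-1-u_1$ and $a_2=-u_2$. If $u_2\le u_1$ the users travel alone. If $u_1\le u_2\le1+u_1$ then \eqref{eq:dyn} gives
\[
d_1=\frac{\alpha u_2-u_1}{1-\alpha},\qquad d_2=1-\frac{\alpha u_1+(1-2\alpha)u_2}{1-\alpha}.
\]
Under either convention, each departure time increases with the user's own arrival time, at a rate of at least $(1-2\alpha)/(1-\alpha)$.

Suppose that $\gamma=0$. User 1 can always leave on time, so his reply has $u_1\ge0$, and his reply to $u_2\in[0,1]$ is $u_1=\alpha u_2$. Given $u_1\ge0$, user 2 leaves on time by choosing
\[
u_2=\max\Big\{\theta,\ \frac{(1-\alpha)\theta-\alpha u_1}{1-2\alpha}\Big\}\in\big[\theta,\tfrac12\big].
\]
Hence every iteration after the first replaces $u_2$ by $f(u_2)$, where
\[
f(u)=\max\{\theta,\ u^e-\sigma(u-u^e)\},\qquad u^e=\frac{\theta}{1-\alpha},\qquad \sigma=\frac{\alpha^2}{1-2\alpha}.
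\]

\begin{proposition}\label{prop:two}
The runs of this game behave as follows.
\begin{enumerate}
\item If $\gamma=0$ there is a unique CNE, and
\begin{enumerate}
\item if $\alpha<\sqrt2-1$ then every run converges to it;
\item if $\alpha>\sqrt2-1$ then every run that is not at the CNE after one iteration enters a loop of period two.
\end{enumerate}
\item If $\alpha>\sqrt2-1$ and $\gamma>0$ is small enough, then a run started with $a_2=-\theta$ enters a loop of period two.
\end{enumerate}
All best responses in these runs are unique.
\end{proposition}
\begin{proof}
For $\gamma=0$ the equilibria correspond to the fixed points of $f$, and $u^e$ is the only one. If $\alpha<\sqrt2-1$ then $\sigma<1$ and $f$ is a contraction. If $\alpha>\sqrt2-1$ then a nonzero distance from $u^e$ is multiplied by $\sigma>1$ in every iteration, until $u_2=\theta$. Moreover, $f(\theta)>u^e$ and $u^e-\sigma^2(u^e-\theta)<\theta$. This means that $\alpha f(\theta)>\theta$ and $f(f(\theta))=\theta$.

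Now let $\gamma>0$. Travel times lie in $[1,2]$, so a user who can leave on time misses his desired time by at most $\sqrt\gamma$ in a best response. Thus the four replies that follow $u_2=\theta$ tend to those for $\gamma=0$ as $\gamma\to0$. The first three lie strictly inside the region $u_1<u_2<1+u_1$, where each cost is strictly convex in the user's own action, so they are unique. The third has $u_1>\theta$. The fourth is therefore exactly $u_2=\theta$, the only action that gives user 2 the least possible cost $\gamma$.
\end{proof}

For example, if $\alpha=0.45$ and $\gamma=0$ the algorithm alternates between $\ba=(-1.0225,-0.17375)$ and $\ba=(-1.0781875,-0.05)$.

\section{The general arrival game}\label{sec:general}
The loop above relies on a steep slowdown. We now turn to the opposite regime. Fix $\gamma>0$, and let $\kappa\in(0,1)$ be a sufficiently small rational constant that depends only on $\gamma$. We construct games with $n$ users, and throughout we let
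\[
0<\alpha\le\kappa n^{-4},\qquad \eta=\kappa\alpha^3 .
\]
Constants in $O(\cdot)$ may depend on $\gamma$, but not on $\kappa$, $n$ or $\alpha$. We first show that the choice of $d_k^*$ can make user $k$ compute an order statistic. This is then used to produce a steady motion, and finally to drive a Boolean network.

\subsection{Links and breakpoints}\label{sec:links}
Split the users into a \emph{first wave} $1,\ldots,n_1$ and a \emph{second wave} $n_1+1,\ldots,n$. A \emph{link} is a pair $e=(i,j)$ of a first wave user, who \emph{opens} it, and a second wave user, who \emph{closes} it. Its \emph{gap} is $a_j-d_i$, and it \emph{spans} the users $k$ with $i<k<j$. We require that each user belongs to at most one link, that links are closed in the order in which they are opened, and that every second wave user who closes no link is directly followed by one who does.

We define a baseline profile in which all gaps vanish. As in the virtual time description of processor sharing \cite{PG}, it is convenient to measure time by distance travelled. Let $\xi_k=k/(2n)$ in the first wave, $\xi_j=\xi_i+1$ for each link $(i,j)$, and $\xi_k=\xi_{k+1}-1/(4n)$ for the remaining users. Set
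\[
t(\xi)=\int_0^\xi\frac{du}{1-\alpha\,(|\{k:\xi_k\le u<\xi_k+1\}|-1)^+},\qquad \bar a_k=t(\xi_k).
\]
The departure times are then $\bar d_k=t(\xi_k+1)<3$. Apart from the coincidences $\bar d_i=\bar a_j$ at links, any two events are at least $1/(4n)$ apart. Travel times lie in $[1,1+2n\alpha]$. Therefore, as long as $\|\ba-\bar\ba\|\le1/(20n)$, the order of events can change only through the signs of the gaps.

Fix such a profile and let $a_k$ vary in $I_k=[\bar a_k-\frac1{20n},\bar a_k+\frac1{20n}]$. The links \emph{relevant} to $k$ are those that span him, and his own link if he has one. By \eqref{eq:slopes}, the gap of a spanning link has slope $\alpha(1+O(n\alpha))$, and the gap of his own link has slope $\pm(1+O(n\alpha))$. The value of $a_k$ at which a relevant gap vanishes is called the \emph{breakpoint} of that link. The link is \emph{passed} when $a_k$ lies to the right of it.

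The slope \eqref{eq:own} depends only on the set $S$ of relevant links that are passed. Denote it by $m_k(S)$, noting that the formula makes sense for every $S$. Passing a spanning link $(i,j)$ raises $v_i$ by $\alpha$, and hence raises $m_k$ by
\begin{equation}\label{eq:jump}
\frac{\alpha^3}{v_kv_i(v_i+\alpha)}\prod_{h\in H\setminus\{i\}}\Big(1+\frac{\alpha}{v_h}\Big)=\alpha^3(1+O(n\alpha)).
\end{equation}
Passing his own link lowers $v_k$ by $\alpha$ if $k$ opens it, and removes its opener from $H$ if $k$ closes it. In both cases $m_k$ rises by $\alpha(1+O(n\alpha))$. The important feature of \eqref{eq:jump} is that all spanning links contribute almost equally, so the slope counts how many have been passed.

Let $b_0$ be the breakpoint of the user's own link, and let $b_{(r)}$ be the $r$-th smallest breakpoint of the links that span him. Each user is given one of four roles, and with it a number $\mu_k$.
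\begin{center}\small
\begin{tabular}{|l|l|l|l|}\hline
Role & Available to & $\mu_k$ & Action\\ \hline
follower & a user with a link & $m_k(\emptyset)+\alpha/2$ & $b_0$\\
selector of rank $r$ & a user with no link & $m_k(\emptyset)+(r-\frac12)\alpha^3$ & $b_{(r)}$\\
sender of rank $r$ & the closer of a link $e$ & $m_k(\{e\})+(r-\frac12)\alpha^3$ & $\max\{b_0,b_{(r)}\}$\\
anchor & user 1, with a link & $m_1(\emptyset)$ & see below\\ \hline
\end{tabular}
\end{center}
The desired departure times are
\begin{equation}\label{eq:target}
d_k^*=\bar d_k+\frac\gamma2\Big(1-\frac1{\mu_k}\Big).
\end{equation}
They are increasing in $k$, since $d_k^*=\bar d_k+O(n\alpha)$.

\begin{proposition}\label{prop:roles}
Suppose that $\|\ba-\bar\ba\|\le\eta$ and that every link relevant to $k$ has a breakpoint within $\eta$ of $\bar a_k$. Then user $k$ has a unique best response. For a follower, selector or sender it is the action in the table. An anchor does not move if $d_1=\bar d_1$ and his gap is non-negative.
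\end{proposition}
\begin{proof}
The current cost of user $k$ is $\gamma+O(n\alpha)$, and every action costs at least $\gamma+(d_k-d_k^*)^2$. An action that is no worse than the current one thus has $|d_k-d_k^*|=O(\sqrt{n\alpha})$. Since travel times are $1+O(n\alpha)$, it lies within $O(\sqrt{n\alpha})$ of $\bar a_k$, and so in $I_k$.

On $I_k$, writing $m$ for the current slope and using \eqref{eq:target},
\[
c_k'=2(d_k-d_k^*)m+\gamma(m-1)=2m\Big[\,d_k-\bar d_k+\frac\gamma2\Big(\frac1{\mu_k}-\frac1m\Big)\Big].
\]
Both $m$ and $\mu_k$ lie in $[\frac12,2]$, and $m$ is non-decreasing. The bracket is therefore strictly increasing, and the unique best response is the point where it changes sign.

For an anchor as in the statement, $m=\mu_1$ to the left of his current position and $m\ge\mu_1$ to the right, so the sign changes there.

For the other roles, \eqref{eq:jump} shows that passing any $p$ spanning links adds $p\alpha^3+O(n^2\alpha^4)$ to the slope. The error is below $\alpha^3/4$ and the whole sum is below $\alpha/4$. It follows that $m\le\mu_k-\alpha^3/4$ to the left of the action in the table, and $m\ge\mu_k+\alpha^3/4$ to its right. The last term in the bracket thus jumps there from at most $-\gamma\alpha^3/32$ to at least $\gamma\alpha^3/32$. At that point $|d_k-\bar d_k|\le2\eta<\gamma\alpha^3/32$ by \eqref{eq:slopes}, so this is where the sign changes.
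\end{proof}

In particular $\bar\ba$ is a CNE, because there all breakpoints of user $k$ equal $\bar a_k$.

Our initial profiles are obtained by prescribing a gap in $[0,\delta]$ for every link, where $\delta\le\eta/2$. Users who close no link stay at the baseline. The closers are placed one after another, each at his own breakpoint plus the prescribed gap. This does not disturb the links closed earlier. By \eqref{eq:slopes} and induction, each closer finds his breakpoint displaced by $O(n\alpha\delta)$, so the profile is within $2\delta$ of $\bar\ba$.

\subsection{A six-user example}\label{sec:six}
From now on user 1 is an anchor. His link $(1,J)$ is called the \emph{battery}. Users $2,\ldots,R+1$ are followers, and their links are called \emph{references}. We say that a profile has \emph{charge} $\delta\ge0$ if $d_1=\bar d_1$, all references have gap zero, and the battery has gap $\alpha\delta/\bar v$, where $\bar v=1-\alpha(J-2)$. An initial profile with these prescribed gaps has charge $\delta$, since users $1,\ldots,J-1$ are at the baseline.

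Consider an iteration that starts with charge $\delta$ and in which users act according to their roles. Let $P_k$ be the sum of the signed moves of users $1,\ldots,k$ in this iteration. We describe a position of user $k$ by the value of $P_k$ that it would produce. Users $1,\ldots,R+1$ do not move. Users $2,\ldots,J-1$ arrive before anyone leaves. By \eqref{eq:dyn}, the times $d_1,\ldots,d_{R+1}$ therefore depend on $a_{R+2},\ldots,a_{J-1}$ only through their sum, and $d_1$ has slope $-\alpha/\bar v$ in each of $a_2,\ldots,a_{J-1}$ while $d_1\le a_J$. This gives two exact facts.
\begin{itemize}
\item[(A)] For $1<k<J$, the breakpoint of the battery is at $P_k=-\delta$, and that of every reference spanning $k$ is at $P_k=0$.
\item[(B)] If $P_{J-1}=0$, then user $J$ finds $d_1$, the battery gap and all reference gaps as they were at the start of the iteration.
\end{itemize}

\begin{proposition}\label{prop:six}
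For every $\alpha\le\kappa6^{-4}$ there is a six-user game with the following property. For every $\delta\in(0,\eta/3]$ there is a run such that, in each of the first $\lfloor\eta/\delta\rfloor-2$ iterations, user 3 moves by $-\delta$, user 4 moves by $\delta$, and nobody else moves.
\end{proposition}
\begin{proof}
Take $n_1=3$, the battery $(1,5)$ and the single reference $(2,6)$. Users 3 and 4 are selectors of ranks 1 and 2, user 5 is a sender of rank 1, and user 6 is a follower. Start with charge $\delta$. By (A), $P_3=-\delta$ and $P_4=0$. By (B), user 5 is already at the breakpoint of the reference, which lies to the right of his own, and user 6 is already at his own breakpoint. Neither moves, and the charge is $\delta$ again. Every breakpoint met is within $\delta$ of the user's current position, so Proposition \ref{prop:roles} applies in iteration $t$ whenever $(t+2)\delta\le\eta$.
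\end{proof}

\begin{remark}
Taking $\delta=2\tau$ shows that this one game requires $\Omega(1/\tau)$ iterations in the worst case as $\tau\to0$. Thus no assumption that $\alpha$ is small can give a bound polynomial in $\log(1/\tau)$ that holds for all initial profiles.
\end{remark}

\subsection{Simulating a Boolean network}\label{sec:sim}
A \emph{network} consists of gates $1,\ldots,G$, each on or off at time 1. Every gate has two inputs, which are gates other than itself and may coincide. A gate is on at time $t+1$ if and only if both of its inputs are off at time $t$. One gate is called the \emph{run gate}. The \emph{lifetime} $T$ is the first time at which the run gate is off.

The state of the network will be stored in the gaps of certain links, called \emph{wires}. Each wire $e$ has a \emph{source} $w(e)\in\{0,1,\ldots,G\}$, where source 0 supplies a constant. Links other than the battery and the wires are \emph{plain}. A profile has \emph{state} $(\delta,\bx)$ if it has charge $\delta$, every wire $e$ has gap $x_e\ge0$, and every plain link $e$ has gap $x_e=0$.

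We describe the users through an idealized iteration. It maintains a number $\hat P$, initially zero, and gives each link a \emph{level}. The battery has level $-\delta$. The first wave is a list of instructions, each carried out by one new user:
\begin{itemize}
\item \emph{Open $e$}, by a follower: add $x_e$ to $\hat P$, and let the result be the level of $e$.
\item \emph{Select rank $r$}, by a selector: set $\hat P$ to the $r$-th smallest level of the open links.
\end{itemize}
With $M=8G+6$, the first wave is as follows.
\begin{enumerate}
\item[(1)] The anchor opens the battery. Open $R=2M$ references.
\item[(2)] Select rank 1. This user is called the \emph{clock}. Open two wires $e',e''$ whose source is the run gate. Open $M$ plain links, called \emph{switches}. Their level is
\[
z=x_{e'}+x_{e''}-\delta .
\]
\item[(3)] For each gate $w=1,\ldots,G$ build a \emph{block}. Select the highest level, and call it $B_w$. Open four wires $e_1,\ldots,e_4$, two from each input of $w$, and then one plain link. Select $B_w$ again, and open a wire $e_0$ with source 0. Put
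\[
L_w=B_w+x_{e_1}+\cdots+x_{e_4},\qquad U_w=\max\{L_w,\ B_w+x_{e_0}\}.
\]
\item[(4)] Let $L_0=-\delta$ and $U_0=0$. For each $w=0,\ldots,G$, select $L_w$, open a plain link, select $U_w$, and open a plain link. These two links are the \emph{copies} of $w$.
\end{enumerate}
The second wave closes the links in order. The battery is closed by a sender of rank $M$, preceded by a selector of rank $2M$. A plain link is closed by a follower. A wire with source $w$ is closed by a sender whose rank is that of $U_w$, preceded by a selector whose rank is that of $L_w$. In the idealized iteration the sender of a wire moves $\hat P$ from $L_w$ up to $U_w$, and the other closers leave $\hat P$ unchanged. The distances $y_w=U_w-L_w$ are
\begin{equation}\label{eq:gate}
y_0=\delta,\qquad y_w=(x_{e_0}-x_{e_1}-\cdots-x_{e_4})^+\quad(w\ge1).
\end{equation}
Apart from references and switches there are $8G+5<M$ links. The number of users satisfies $6M\le n=O(G)$.

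For this description to define a game, every rank must be independent of $(\delta,\bx)$. In step (3), the rank of $B_w$ is the number of links opened before the block. For the rest, let group 0 consist of the links from steps (1) and (2) and the copies of 0, and let group $w\ge1$ consist of block $w$ and the copies of $w$. No level in a group exceeds a level in a later group, so it is enough to find fixed ranks within a group.
\begin{itemize}
\item Let $w\ge1$. Whenever $U_w$ is needed it is the highest level of its group. In step (4), $L_w$ is the second highest, since it occurs twice in the block and only $e_0$ can lie above it. A wire with source $w$ is not in block $w$, so its selector and sender find that block either wholly open or wholly closed. Both copies are still open. Hence $L_w$ is the third highest level of the group in the first case, and the second highest in the second.
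\item The level $L_0$ has rank 1. In step (4), $U_0$ has rank $2M$, because the $2M$ references have level zero and there are fewer than $2M$ other links. By the time a wire with source 0 is closed, only the two copies remain in group 0, and $U_0$ has rank 2.
\end{itemize}
The roles are now fixed, and \eqref{eq:target} defines the game. We next show that a true iteration follows the idealized one.

\begin{proposition}\label{prop:sweep}
Let $\ba$ have state $(\delta,\bx)$, put $X=\max\{\delta,\|\bx\|\}$, and suppose that $\|\ba-\bar\ba\|+nX\le\eta$. In the next iteration all best responses are unique, nobody moves by more than $nX$, and the clock moves by exactly $-\delta$. The new profile has a state $(\tilde\delta,\tilde\bx)$ such that
\begin{enumerate}
\item $|\tilde x_e-y_{w(e)}|\le X/100$ for every wire $e$;
\item $\tilde\delta=\delta$ if $z\ge X/4$, and $\tilde\delta=0$ if $z\le-X/4$ or $\delta=0$.
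\end{enumerate}
\end{proposition}
\begin{proof}
If $X=0$ nobody moves, so let $X>0$. Put $E=n^3\alpha X$ and note that $nE\le\kappa X$. Let $\hat P_k$ be the value of $\hat P$ after user $k$. There are $5G+2$ wires, so all levels and all $\hat P_k$ lie in $[-X,(5G+2)X]$, an interval of length at most $nX/2$.

We prove by induction on $k$ that the breakpoints of user $k$ are within $nX$ of his current position, so that Proposition \ref{prop:roles} applies to him, and that
\begin{equation}\label{eq:track}
|P_k-\hat P_k|\le CkE
\end{equation}
for a constant $C$. By the induction hypothesis, the absolute moves of the earlier users sum to at most $n^2X$. From \eqref{eq:slopes} we obtain the following estimates, with constants that do not depend on $C$.
\begin{itemize}
\item[(i)] Let $(i,j)$ be a link other than the battery that spans $k$. Its gap was zero after the turn of $i$, and is now $\alpha(P_{k-1}-P_i+O(E))$. Its breakpoint is at $P_k=P_i+O(E)$.
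\item[(ii)] If $k>1$ opens $e$, the gap of $e$ is now $x_e+O(E)$. Its breakpoint is at $P_k=P_{k-1}+x_e+O(E)$.
\item[(iii)] If $k=1$ or $k$ closes a link, his gap is $O(E)$, and his own breakpoint is within $O(E)$ of his current position.
\end{itemize}
When the battery spans $k$, its breakpoint is given by (A). All these points are within $nX/2+O(nE)\le nX$ of the current position, as required. Order statistics and maxima are $1$-Lipschitz in the maximum norm. Hence the error in \eqref{eq:track} grows by only $O(E)$ at user $k$, provided that $k\ne J$.

It remains to treat user $J$, who closes the battery. The selector before him has rank $2M$, and is spanned by $2M$ references and fewer than $2M$ other links. By (A), this selector makes $P_{J-1}=0$ exactly. By (B), user $J$ then has $2M$ breakpoints exactly at his current position, and his own breakpoint is at distance $\alpha\delta/\bar v=O(E)$ to the left. Being a sender of rank $M$, he ends between these two points. This completes the induction. It also shows that $d_1=\bar d_1$ is preserved and that $0\le\tilde\delta\le\delta$.

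By (i) and \eqref{eq:track}, the breakpoints of the $M$ switches are at $P_J=z+O(nE)$. If $z\ge X/4$ they are all to the right of user $J$. Fewer than $M$ spanning links then have breakpoints to his left, so he stays and $\tilde\delta=\delta$. If $z\le-X/4$ they are all to the left of his own breakpoint, so he moves to it and $\tilde\delta=0$.

Finally, once the closer of a link has moved, its gap does not change again in this iteration, because later users arrive after its opener has left. Plain links thus end with gap zero, and wires with non-negative gaps. By \eqref{eq:track}, the sender of a wire $e$ moves by $y_{w(e)}+O(nE)$. By (iii), this is also his final gap up to $O(E)$. The total error is $O(\kappa X)\le X/100$.
\end{proof}

Errors in the wires will be removed by the truncation in \eqref{eq:gate}. The charge has no error at all, which allows the simulation to last for exponentially many iterations.

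\begin{proposition}\label{prop:sim}
Suppose that the network has finite lifetime $T$, and let $0<\delta\le\eta/(8nT)$. Start from the initial profile with charge $\delta$ in which wires from source 0 and from gates that are on at time 1 have gap $\delta$, and all other wires and plain links have gap zero. Then all best responses are unique and the run converges to a CNE. The clock moves by $-\delta$ in each of the first $T$ iterations, and never moves again.
\end{proposition}
\begin{proof}
We apply Proposition \ref{prop:sweep} repeatedly, and check its hypothesis below. Say that $\bx$ \emph{encodes time $t$} if
\begin{itemize}
\item wires with source 0 have gaps within $0.02\delta$ of $\delta$;
\item wires from gates that are off at time $t$ have gaps at most $0.02\delta$;
\item wires from gates that are on at time $t$ have gaps within $0.12\delta$ of $\delta$.
\end{itemize}
Suppose that iteration $t$ starts with charge $\delta$ and an encoding of time $t$, as is the case for $t=1$. Then $X\le2\delta$, so each new wire gap is within $0.02\delta$ of its value in \eqref{eq:gate}. If both inputs of $w$ are off, then $|y_w-\delta|\le0.1\delta$. If one is on, its two wires sum to at least $1.76\delta$, and $y_w=0$. The new gaps therefore encode time $t+1$. If $t<T$ then $z\ge0.76\delta$ and the charge is kept. If $t=T$ then $z\le-0.96\delta$, so the charge drops to zero and stays there. This proves the claim about the clock.

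Let $X_t$ be the value of $X$ at the start of iteration $t$. We have $X_t\le2\delta$ for $t\le T+1$. For $t>T$ we have $y_0=0$ and $y_w\le x_{e_0}$. Thus $X_{t+1}\le1.01X_t$, and after iteration $t$ the wires with source 0 have gaps at most $0.01X_t$. It follows that
\[
X_{t+2}\le0.01X_t+0.01X_{t+1}\le0.03X_t,\qquad\text{and so}\qquad \sum_{t>T}X_t\le5\delta .
\]
At the start of any iteration $t$, the bounds obtained from the earlier iterations give
\[
\|\ba-\bar\ba\|+nX_t\le2\delta+n\sum_{s\le t}X_s\le2\delta+n(2T+5)\delta\le8nT\delta\le\eta .
\]
So the hypothesis of Proposition \ref{prop:sweep} holds throughout, by induction.

The total movement is finite, and hence the run converges. The profiles seen just after the turns of user $k$ converge to the same limit. Costs are continuous, so his best response inequalities pass to the limit, which is therefore a CNE.
\end{proof}

\subsection{Predicting the outcome}\label{sec:hard}
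The clock's final arrival time records the lifetime of the network. The last ingredient is that lifetimes are hard to estimate. This is a standard argument, using Goldschlager's device of storing each bit with its complement \cite{G}.

\begin{proposition}\label{prop:life}
For every language in PSPACE, one can compute in polynomial time from any word a network and integers $T_0,T_1$ with $1\le T_0\le T_1/2$, such that the lifetime is $T_1$ if the word is in the language and $T_0$ otherwise.
\end{proposition}
\begin{proof}
Take a deterministic polynomial space machine for the language. It halts within $2^p$ steps, where $p$ is polynomial in the length of the word, and we let halting configurations remain unchanged. Append to the configuration a counter, initially 0, and a run bit, initially 1. Let $F$ perform one step and increment the counter. It clears the run bit if the counter has reached $2^p$ and the machine has rejected, or if the counter has reached $2^{p+1}$.

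When every bit is stored with its complement, $F$ is computed by a layered circuit of polynomial size with binary AND and OR gates. Replace each layer by two layers of NOR gates, using $a\vee b=\neg\,\mathrm{NOR}(a,b)$, $a\wedge b=\mathrm{NOR}(\neg a,\neg b)$ and $\neg a=\mathrm{NOR}(a,a)$. Let $D\ge2$ be the number of layers, and feed the last layer into the first.

At time 1, let the last layer hold the initial string $\zeta$, and let the other layers hold the intermediate values in the evaluation of $F(\zeta)$. For $i\ge1$, the last layer then holds $F^i(\zeta)$ at times $2+(i-1)D,\ldots,1+iD$. Take its run bit as the run gate. The lifetime is $T_0=2+(2^p-1)D$ on rejection and $T_1=2+(2^{p+1}-1)D$ on acceptance.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix rational numbers $\gamma>0$ and $\rho\in(0,1)$. Consider games with $N$ users and $\alpha=\rho/N$, where the input consists of rational desired departure times and a rational initial profile. Each of the following is PSPACE-hard to compute within $N^{-4}$ in the maximum norm:
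\begin{enumerate}
\item the limit of the run of the ordered best response algorithm;
\item the output of the algorithm with tolerance $2^{-N}$, or any smaller positive tolerance.
\end{enumerate}
This holds even on inputs for which the run converges to a CNE, all best responses are unique, and no user ever reaches or passes the arrival time of another.
\end{theorem}
\begin{proof}
Take the network of Proposition \ref{prop:life}, and let $n$ be the number of users that Section \ref{sec:sim} assigns to it. Put
\[
N=\Big\lceil\frac{33n^4}{\kappa\rho^3}\Big\rceil,\qquad \alpha=\frac\rho N\le\kappa n^{-4},\qquad \delta=\frac{\eta}{8nT_1},
\]
and build the game and the initial profile of Proposition \ref{prop:sim}. The baseline and \eqref{eq:target} are explicit rational expressions of polynomial length. The initial profile is obtained from a rational linear system, since the signs of all its gaps are prescribed. The construction thus takes polynomial time.

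Add $N-n$ users with desired departure times $10,20,30,\ldots$, each initially arriving one time unit before his desired time. They pay the least possible cost and never move. They do not affect the first $n$ users either: by the first paragraph of the proof of Proposition \ref{prop:roles}, every action worth considering for those users ends before time 4.

Let $k$ be the clock. By Proposition \ref{prop:sim}, his limiting arrival time is $\bar a_k-T_1\delta$ if the word is in the language, and $\bar a_k-T_0\delta$ otherwise. These two known numbers differ by at least
\[
\frac{T_1\delta}{2}=\frac{\kappa\rho^3}{16nN^3}>\frac2{N^4},
\]
so an approximation within $N^{-4}$ decides membership.

A finite lifetime is at most $2^G$, and the counter gives $2^{p+1}\le2^G$ and hence $T_1\le n2^n$. Therefore $\delta>4N^{-4}/(n2^n)>2^{-N}$. With a positive tolerance of at most $2^{-N}$, the algorithm cannot stop while the clock is moving. It does stop eventually, because the run converges. The clock's coordinate in its output then equals the limiting one.

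The first $n$ users stay within $\eta$ of $\bar\ba$ throughout, so all arrival times remain strictly ordered. The other guarantees are part of Proposition \ref{prop:sim}.
\end{proof}

\begin{remark}
The additional users serve only to match the scaling $\alpha=\rho/N$ used in the experiments of \cite{RHV}. They meet nobody, and the speed in these instances never falls below $1-n^{-3}$. The hardness is therefore present on a road that is practically at free flow.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}
We have shown that the ordered best response algorithm can loop without ties when the slowdown is steep, and that it can be slow and PSPACE-hard to predict however mild the slowdown is. The second phenomenon has a simple source. A user shifts the departures of others at a rate of about $\alpha$. If his cost is minimized at a kink created by one of those departures, then he answers a change in its timing with a move about $1/\alpha$ times as large. The two factors cancel, so reducing $\alpha$ narrows the range in which users react strongly to one another without weakening the reaction.

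The results have limits. That range has width of order $\alpha^3$, which is why the accuracy in Theorem \ref{thm:main} is inverse polynomial rather than constant. Our initial profiles are chosen with care, so there is no conflict with the fast convergence from random starts observed in \cite{RHV}. The hard games also have an explicit CNE, the baseline, so the theorem says nothing against computing some equilibrium by another method.

Two questions remain open. We do not know whether loops exist when $\alpha N$ is arbitrarily small. We have also not shown that the limit can be approximated in polynomial space, since exact iterates may require more and more digits. It would be interesting to know whether it is computable at all.

\end{document}
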